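# On Acceleration of PI Consensus under the Restricted Secant Inequality: Exponential Local Computation Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication can be saved by local computation in non-convex distributed optimization under the restricted secant inequality (RSI). Let $\kappa$ be the condition number, $d$ the dimension, and $D$ the network diameter. The PI consensus algorithm, without pre-conditioning, reaches accuracy $\epsilon$ in $O(D\kappa\log(1/\epsilon))$ rounds. We prove that on rings, paths and grids this is optimal among all randomized algorithms making $e^{o(d)}$ local queries, even with derivatives of every order and messages of unlimited size. We then show that the obstacle is computational. With about $e^{\gamma d}$ local Langevin steps and messages of one quantized vector, $D\sqrt{\kappa/\gamma}\,\log(1/\epsilon)$ rounds suffice, up to logarithmic factors. Thus the accelerated communication rate of strongly convex optimization is attainable under RSI, but only with exponential local work.

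## I. Introduction

A network of $m\ge2$ agents, linked by an undirected graph $\mathbb G$ of diameter $D$, has to compute
$$x_*\in\arg\min_{x\in\mathbb R^d}\sum_{i=1}^m f_i(x),\tag{1}$$
where only agent $i$ has access to $f_i$. Let $F(\mathbf x)=\sum_i f_i(x_i)$ be the cumulative cost on $\mathbb R^{md}$. Chakrabarti and Baranwal [1] study the following pre-conditioned form of the proportional-integral (PI) consensus algorithm of Wang and Elia [2]:
$$\begin{aligned}\mathbf x(k+1)&=\mathbf x(k)-hK\big(W\mathbf x(k)-\beta W\mathbf v(k)+\alpha\nabla F(\mathbf x(k))\big),\\ \mathbf v(k+1)&=\mathbf v(k)-h\beta KW\mathbf x(k).\end{aligned}\tag{2}$$
Here $W$ is the graph Laplacian, acting blockwise, and $K=\mathrm{Diag}(K_i)$ collects the local pre-conditioners. They establish linear convergence when $F$ satisfies the restricted secant inequality (RSI), following the analysis of a related algorithm by Yi et al. [3]. They also report a large numerical speed-up when $K_i$ is a regularized inverse of the local Hessian. This raises a question: under RSI, how many communication rounds can local computation of any kind save?

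For strongly convex costs with condition number $\kappa$, the benchmark is $D\sqrt\kappa\log(1/\epsilon)$ rounds. It is optimal for span-type methods, including those that solve local problems exactly [4], [5]. Local gradient steps alone achieve the $\sqrt\kappa$ dependence [6]. Zhang et al. [7] extend this to RSI-type operators that are also $\ell$-star-cocoercive, obtaining $O(\sqrt{\ell/\mu}\log(1/\epsilon))$ averaging steps. Smoothness and RSI only give $\ell/\mu=\kappa^2$, so in the setting of [1] their bound is linear in $\kappa$.

The existing lower bounds do not answer the question. Those of [8] concern saddle-point operators. Those of [9] concern one machine, with an error bound in place of a Lipschitz gradient. Acceleration is impossible under the Polyak–Łojasiewicz inequality [10], also over networks [11], and the hard function of [10] is even strongly quasar-convex [12]. In those works the condition is imposed on the aggregate cost. The assumption of [1] constrains every local cost. It forces a zero duality gap, which turns out to permit acceleration.

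Our contributions are as follows.

- **PI consensus is optimal among subexponential algorithms.** With $K=I$ and a suitable $W$, algorithm (2) needs $O(D\kappa\log(1/\epsilon))$ rounds (Theorem 1). On rings, paths and grids, no algorithm improves on this order with fewer than about $\exp\big(cd/(\kappa^2\log(1/\epsilon))\big)$ local queries (Theorem 2). This covers Hessian pre-conditioning, momentum, local training and inner solvers. No span assumption is made.

- **Exponential local work gives the convex rate.** With a nonlinear pre-conditioner computed by about $e^{\gamma d}$ Langevin steps, a PI-type algorithm needs $D\sqrt{\kappa/\gamma}\log(1/\epsilon)$ rounds, up to logarithmic factors, on every connected graph (Theorem 3). Its only communication is the averaging of quantized vectors. To our knowledge, this is the first accelerated communication bound under smoothness and RSI alone.

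Several tools are borrowed. The lower bound splits a chain between two groups of agents as in [4], [5], and hides it by a random rotation as in [13], [14]. The upper bound uses the Fisher information guarantee of [15], and a transport argument related to the hitting-time analysis of [16]. Its outer loop combines the extragradient step [17] with a regularizer from parameter-free online learning [18]. The main new ingredients are a hidden chain whose two halves each satisfy RSI (Lemmas 2–4), and a one-point inequality for Langevin dynamics that requires no mixing (Lemma 5).

## II. Assumptions and Preliminaries

**Notation.** Norms are Euclidean or induced. $\Pi_X$ is the projection onto $X$, and $\operatorname{avg}_i$ is the average over agents. We write $X_*=(x_*,\dots,x_*)$ and $y_i^*=\nabla f_i(x_*)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

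**Definition 1.** A function $g$ satisfies RSI at $p$ with constant $\mu>0$ if $\langle\nabla g(x)-\nabla g(p),x-p\rangle\ge\mu\|x-p\|^2$ for all $x$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and (1) has a solution with $\|x_*\|\le R_0$.

**Assumption 2.** $\mathbb G$ is undirected and connected.

**Assumption 3.** $F$ satisfies RSI at $X_*$ with constant $\mu$, and $\nabla F$ is $L_f$-Lipschitz. We set $\kappa=L_f/\mu$.

Assumption 3 is the main assumption of [1]. Equivalently, each $f_i$ is $L_f$-smooth and satisfies RSI at $x_*$ with constant $\mu$. The vectors $y_i^*$ sum to zero, but need not vanish and are unknown to the agents. Integration along rays gives
$$\tfrac\mu2\|x-x_*\|^2\le f_i(x)-f_i(x_*)-\langle y_i^*,x-x_*\rangle\le\tfrac{L_f}2\|x-x_*\|^2.\tag{3}$$
In particular, $x_*$ is unique.

**Definition 2.** An *algorithm* runs in slots $0,1,2,\dots$. Within a slot, each agent performs arbitrary measurable computations and adaptively queries its own cost. A query at $x$ returns the value and all existing derivatives at $x$. Consecutive slots are separated by a *round*, in which neighbors exchange arbitrary messages. The agents know $\mathbb G,\mu,L_f,R_0$ and may share randomness. The algorithm *$\epsilon$-solves* (1) if, on every instance satisfying Assumptions 1–3, with probability at least $2/3$ all agents output points within $\epsilon R_0$ of $x_*$.

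For densities $\nu,\pi$, let $I(\nu\|\pi)=\int\|\nabla\log(\nu/\pi)\|^2d\nu=4\int\|\nabla\sqrt{\nu/\pi}\|^2d\pi$. The next result is Theorem 2 of [15], combined with the convexity of $I$ as explained there.

**Lemma 1.** Let $U\in C^2(\mathbb R^d)$ have an $M$-Lipschitz gradient, and let $\pi\propto e^{-U}$ be a probability density. From $x_0\sim\nu_0$, run
$$x_{l+1}=x_l-\eta\nabla U(x_l)+\sqrt{2\eta}\,\xi_l,$$
with independent standard Gaussians $\xi_l$ and $\eta<1/(6M)$. Stop at a uniformly random time in $[0,n\eta]$, shortening the last step accordingly. Then the law $\nu$ of the output satisfies
$$I(\nu\|\pi)\le\frac{2\,\mathrm{KL}(\nu_0\|\pi)}{n\eta}+8M^2d\eta.$$

## III. Convergence of PI Consensus Algorithm

A round bound linear in $\kappa$ already follows from [7] for a different method. We first show that (2) itself attains it.

**Theorem 1.** Suppose that Assumptions 1–3 hold. Let $W$ be symmetric, with the consensus subspace as its kernel and all other eigenvalues in $[\omega,1]$, where $\omega>0$. Run (2) from any initial state with $K=I$, $\beta=1$, $h=1/5$ and $\alpha=\omega/L_f$. Choose $\mathbf v_*$ such that $W\mathbf v_*=\alpha\nabla F(X_*)$ and $\mathbf v(0)-\mathbf v_*\perp\ker W$. Then $Z=(\mathbf x-X_*,\mathbf v-\mathbf v_*)$ satisfies
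$$\|Z(k)\|^2\le5\Big(1-\tfrac1{75}\min\{\omega/\kappa,\omega^2\}\Big)^k\|Z(0)\|^2.$$

*Proof.* Write $Z=(z,y)$. The condition $y\perp\ker W$ is preserved by (2). Define
$$\tilde F(z)=F(X_*+z)-F(X_*)-\langle\nabla F(X_*),z\rangle,$$
$$V(Z)=\|Z\|^2+\alpha\tilde F(z)+\tfrac12z^\top Wz-z^\top Wy.$$
By (3), $\frac12\|Z\|^2\le V\le\frac52\|Z\|^2$. Also, $\nabla V$ is $5$-Lipschitz.

One step is $Z^+=Z-h(p,q)$, with $p=Wz-Wy+\alpha\nabla\tilde F(z)$ and $q=Wz$. Since $z^\top Wz\ge\|q\|^2$,
$$\begin{aligned}\langle\nabla V,(p,q)\rangle&=2z^\top Wz+2\alpha\langle z,\nabla\tilde F(z)\rangle+\|p\|^2-\|q\|^2\\&\ge2\alpha\mu\|z\|^2+\|p\|^2+\|q\|^2.\end{aligned}$$
Hence
$$V(Z^+)\le V(Z)-\tfrac{2\omega}{5\kappa}\|z\|^2-\tfrac1{10}(\|p\|^2+\|q\|^2).$$
Moreover, $\omega\|y\|\le\|Wy\|\le\|p\|+\|q\|+\omega\|z\|$, so $\|Z\|^2\le4\|z\|^2+3(\|p\|^2+\|q\|^2)/\omega^2$. The decrease of $V$ is therefore at least $\min\{\omega/\kappa,\omega^2\}\|Z\|^2/30$, which gives the claim. ∎

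**Remark 1.** Averaging over a breadth-first tree applies $W=I-\frac1m\mathbf 1\mathbf 1^\top$, for which $\omega=1$, in at most $2D$ rounds. With $\mathbf x(0)=0$ and $\mathbf v(0)=\alpha\nabla F(0)$, we have $\|Z(0)\|^2\le2mR_0^2$. Averaging the final iterates then $\epsilon$-solves (1) in $O(D\kappa\log(1/\epsilon))$ rounds. Without a tree, Chebyshev gossip [5] gives $\omega\ge1/4$ in $O(\sqrt\chi)$ rounds, where $\chi$ is the condition number of the Laplacian.

## IV. Limits of Local Pre-Conditioning

Let $\Delta\ge1$ be the largest graph distance between two disjoint sets of $\lceil m/4\rceil$ agents. On rings, paths and grids, $\Delta$ is of order $D$.

**Theorem 2.** There are universal constants $c,C$ with the following property. Let $\mathbb G$ be connected, $\kappa\ge C$, $\epsilon\le1/4$, $Q\ge1$, and
$$d\ge C\kappa^2\log(1/\epsilon)\log(mQ\kappa/\epsilon).$$
Then every algorithm that $\epsilon$-solves (1) with at most $Q$ queries per agent needs at least $c\,\Delta\,\kappa\log(1/\epsilon)$ rounds. This holds even if all costs are $C^\infty$.

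The proof uses three lemmas. Fix a smooth non-increasing function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

The first lemma provides one link of the chain. Its gradient changes between two points in a direction orthogonal to their difference, which is impossible for a smooth convex function.

**Lemma 2.** Let $u=(1,0)$ and $u'=(0,1)$. There is $\psi\in C^\infty(\mathbb R^2)$ with bounded Hessian such that $\psi(0)=0$, $\nabla\psi(0)=0$, $\nabla\psi(u)=u'$, and
$$\langle\nabla\psi(p)-u',p-u\rangle\ge\tfrac14\min\{\|p\|,\|p-u\|\}^2\quad\text{for all }p.$$

*Proof.* Let $b(s)=s\zeta(s)+1-\zeta(s)$, so that $b(s)\ge\min\{s,1\}$. Define the smooth function
$$\varphi(w)=\|w\|^2\int_0^1t\,b(\|tw+u\|^2)\,dt+\big(1-\zeta(2\|w\|)\big)\Big(1-\frac{w_2}{\|w\|}\Big),$$
whose second term vanishes near $0$. For $\|w\|\ge3$, $\varphi$ equals $\frac12\|w\|^2$ plus a smooth function of $w/\|w\|$. Its Hessian is therefore bounded.

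The first term has radial derivative $\|w\|\,b(\|w+u\|^2)$, and the second is radially non-decreasing. One of $\|w\|$ and $\|w+u\|$ is at least $1/2$, so
$$\langle\nabla\varphi(w),w\rangle\ge\|w\|^2\min\{\|w+u\|^2,1\}\ge\tfrac14\min\{\|w\|,\|w+u\|\}^2.$$
At $w=-u$, both radial derivatives vanish. The first term is even in $w_2$, and the second has $w_2$-derivative $-1$. Thus $\nabla\varphi(-u)=-u'$, while $\nabla\varphi(0)=0$. Take $\psi(p)=\varphi(p-u)-\varphi(-u)+p_2$. ∎

The second lemma controls the cut-offs that will hide the links.

**Lemma 3.** Let $x_{[j]}$ be the projections of $x$ onto at most $T$ mutually orthogonal subspaces $E_j$, and let $\theta^2T\le1$. Let $g_j:E_j\to\mathbb R$ and $\sigma_j:\mathbb R^d\to(0,\infty)$ be smooth with Hessians bounded by $M$, and suppose $g_j(0)=0$ and $\nabla g_j(0)=0$. Then
$$G(x)=\sum_j\zeta\Big(\frac{\|x_{[j]}\|^2}{\theta^2\sigma_j(x)}\Big)g_j(x_{[j]})$$
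satisfies $\|\nabla^2G\|\le C_M$ and $\|\nabla G\|^2\le C_M\theta^2\sum_j\sigma_j$, where $C_M$ depends only on $M$.

*Proof.* Let $\Gamma_j(p,s)=\zeta(\|p\|^2/s)g_j(p)$, which is supported on $\|p\|^2\le2s$. Its derivatives of order $k$ in $p$ and $l$ in $s$, with $k+l\le2$, are bounded by $C_Ms^{1-k/2-l}$.

Positivity of $\sigma_j$ implies $\|\nabla\sigma_j\|^2\le2M\sigma_j$. So $s_j=\theta^2\sigma_j$ satisfies $\|\nabla s_j\|\le C_M\theta\sqrt{s_j}$ and $\|\nabla^2s_j\|\le M\theta^2$.

Along a unit vector $w$, the $j$-th term of $G$ therefore has first derivative at most $C_M\sqrt{s_j}(\|w_{[j]}\|+\theta)$ and second derivative at most $C_M(\|w_{[j]}\|+\theta)^2$, in absolute value. Since $\sum_j(\|w_{[j]}\|+\theta)^2\le4$, summation and Cauchy–Schwarz give both claims. ∎

**The chain.** Fix $a\in(0,1/2]$, an even integer $T\ge2$, and orthonormal vectors $e_1,\dots,e_T$. Put $e_0=e_{T+1}=0$ and
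$$q=\sqrt{\frac{1-a}{1+a}},\qquad x_*=\sum_{l=1}^Tq^le_l,\qquad\theta=c_1\sqrt{a/T},\qquad s_0=aq^{2T}.$$
The universal constant $c_1$ is fixed below, and is small enough that $\theta^2T\le1/32$.

For $0\le j\le T$, let $x_{[j]}$ be the projection of $x$ onto $E_j=\mathrm{span}(e_j,e_{j+1})$. Let $x_{>j}$ be the component of $x$ orthogonal to $e_1,\dots,e_{j+1}$, and let $p_j=(x_*)_{[j]}$.

For $j\in\{0,T\}$, set $\psi_j(p)=\frac12\|p\|^2$. For $0<j<T$, the vector $p_j'=q^j(qe_j-e_{j+1})$ is orthogonal to $p_j$ and has the same length. On $E_j$, set
$$\psi_j(p)=\frac a2\|p\|^2+\frac{2q}{1+q^2}\|p_j\|^2\,\psi\Big(\frac{\langle p,p_j\rangle}{\|p_j\|^2},\frac{\langle p,p_j'\rangle}{\|p_j\|^2}\Big).$$
Since $a=(1-q^2)/(1+q^2)$, we obtain $\nabla\psi_j(p_j)=q^je_j-q^{j+1}e_{j+1}$. These vectors telescope, so
$$\sum_{j=0}^T\nabla\psi_j(p_j)=2qe_1.\tag{4}$$
Also $2q/(1+q^2)\ge1/2$. By Lemma 2, for every $0\le j\le T$,
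$$\langle\nabla\psi_j(p)-\nabla\psi_j(p_j),p-p_j\rangle\ge a\|p-p_j\|^2+\tfrac18\min\{\|p\|,\|p-p_j\|\}^2.\tag{5}$$

For $0\le t\le T$, let $J_t=\{0\le j\le t:\ j\equiv t\bmod2\}$. The subspaces $E_j$ with $j\in J_t$ are mutually orthogonal. Put $n_j(x)=s_0+\|x_{>j}\|^2$, and define
$$\sigma_t(x)=n_t(x)+\sum_{j\in J_t}\zeta\Big(\frac{\|x_{[j]}\|^2}{\theta^2n_j(x)}\Big)\|x_{[j]}\|^2,$$
$$G_t(x)=\sum_{j\in J_t}\zeta\Big(\frac{\|x_{[j]}\|^2}{\theta^2\sigma_t(x)}\Big)\Big(\tfrac12\|x_{[j]}\|^2-\psi_j(x_{[j]})\Big),$$
$$H_t(x)=\tfrac12\|x_{>t}\|^2+\sum_{j\in J_t}\psi_j(x_{[j]})+G_t(x).$$
The term $G_t$ replaces a link by an isotropic quadratic when its coordinates are small. The function $H_t$ depends on the frame only through $e_1,\dots,e_{t+1}$.

**Lemma 4.** If $c_1$ is small enough, the following hold for $t\in\{T-1,T\}$.

1. $\|\nabla^2H_t\|\le C_1$ for a universal constant $C_1$.
2. $H_t$ satisfies RSI at $x_*$ with constant $a/2$, and $\nabla H_{T-1}(x_*)+\nabla H_T(x_*)=2qe_1$.
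3. If $k\in J_t$ and $|\langle x,e_l\rangle|\le\frac\theta3\|x_{>k}\|$ for all $l\ge k+2$, then $H_t=H_k$ in a neighborhood of $x$.

*Proof.* Part 1 follows by applying Lemma 3 first to the sum in $\sigma_t$, and then to $G_t$.

For part 2, let $z=x-x_*$, $\delta_j=\min\{\|x_{[j]}\|,\|x_{[j]}-p_j\|\}$, and
$$S=\|x_{>t}\|^2+\sum_{j\in J_t}\delta_j^2\le\|z\|^2.$$
We first show that
$$\sigma_t(x)\le2(S+s_0).\tag{6}$$
Consider a nonzero term $j$ of the sum in $\sigma_t$. If $\|x_{[j]}\|\le\|p_j\|/2$, the term is at most $\delta_j^2$. Otherwise, $\|(x_*)_{>j}\|^2\le T\|p_j\|^2\le4T\|x_{[j]}\|^2$. Using $\|x_{[l]}\|\le\delta_l+\|p_l\|$ for $l>j$, we get
$$\|x_{[j]}\|^2\le2\theta^2n_j(x)\le2\theta^2\big(s_0+2S+8T\|x_{[j]}\|^2\big).$$
Hence $\|x_{[j]}\|^2\le4\theta^2(s_0+2S)$. The terms of this second kind sum to at most $(s_0+2S)/8$, which proves (6).

If $\|z\|<q^T/2$, then $\|x_{[j]}\|>q^T/2$ for all $j$, and (6) gives $\sigma_t\le2q^{2T}$. So $G_t$ vanishes on this ball. The gradient identity now follows from (4).

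If $\|z\|\ge q^T/2$, then $s_0\le4a\|z\|^2$. Lemma 3 and (6) give
$$\|\nabla G_t(x)\|\,\|z\|\le Cc_1\sqrt a\,\|z\|\sqrt{S+4a\|z\|^2}\le\tfrac18S+\tfrac a2\|z\|^2$$
for small $c_1$. In both cases, summing (5) yields
$$\langle\nabla H_t(x)-\nabla H_t(x_*),z\rangle\ge a\|z\|^2+\tfrac18S-\|\nabla G_t(x)\|\,\|z\|\ge\tfrac a2\|z\|^2.$$

For part 3, let $j\in J_t$ with $j>k$. The hypothesis gives $\|x_{[j]}\|^2\le\frac29\theta^2\|x_{>k}\|^2$ and $\|x_{>j}\|^2\ge\frac12\|x_{>k}\|^2$. Thus $\|x_{[j]}\|^2<\theta^2n_j(x)$, and these strict inequalities persist near $x$. In that neighborhood $\sigma_t=\sigma_k\ge n_j$. So all cut-offs with $j>k$ in $G_t$ equal $1$, and $H_t=H_k$. ∎

*Proof of Theorem 2.* Set
$$a=\frac{4(C_1+1)}\kappa,\qquad t_0=\Big\lfloor\frac{\log(1/\epsilon)}{3a}\Big\rfloor-1,\qquad T=2(t_0+1).$$
For large $\kappa$, we have $a\le1/2$ and $t_0\ge c\kappa\log(1/\epsilon)$. Draw $(e_1,\dots,e_T)$ uniformly among orthonormal frames.

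Let $A,B$ be sets of $m'=\lceil m/4\rceil$ agents at distance $\Delta$, and let $b=(m-2m')a/(8m')\in[0,a/4]$. Define
$$f_i(x)=\begin{cases}H_{T-1}(x)-\frac b2\|x\|^2,&i\in A,\\ H_T(x)-2q\langle e_1,x\rangle-\frac b2\|x\|^2,&i\in B,\\ \frac a8\|x\|^2,&\text{otherwise.}\end{cases}$$
By Lemma 4, $\sum_i\nabla f_i(x_*)=0$, and Assumption 3 holds with constants $a/4$ and $C_1+1$, whose ratio is $\kappa$. Since the problem can be rescaled, we may take these to be $\mu$ and $L_f$, and take $R_0=\|x_*\|$.

Suppose an algorithm uses fewer than $t_0\Delta$ rounds, and fix its randomness. We may assume that it respects its query and round budgets whatever answers it receives. For $1\le t\le t_0$, call the slots $(t-1)\Delta,\dots,t\Delta-1$ *phase $t$*. Call $A$ odd and $B$ even.

Consider an *ideal run* with modified answers. In phase $t$, the group with the parity of $t$ is answered using $H_t$ in place of its true function $H_{T-1}$ or $H_T$. The other group is answered using $H_{t-1}$.

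Everything in the ideal run up to the end of phase $t$ is determined by $e_1,\dots,e_{t+1}$. The vector $e_{t+1}$ first enters the answers in slot $(t-1)\Delta$, and only for one group. It cannot influence the other group before slot $t\Delta$. Consequently, each query $x$ that is answered using $H_k$ is determined by $e_1,\dots,e_{k+1}$.

Given these vectors, each $e_l$ with $k+2\le l\le T$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The standard spherical cap bound gives
$$\Pr\big(|\langle x,e_l\rangle|>\tfrac\theta3\|x_{>k}\|\big)\le2e^{-\theta^2d/36}.$$
We have $\theta^2\ge c/(\kappa^2\log(1/\epsilon))$. So the assumption on $d$ makes $2mQT^2e^{-\theta^2d/36}\le1/8$. By a union bound over agents, phases, queries and $l$, with probability at least $7/8$ all these queries satisfy part 3 of Lemma 4. On that event, induction over the queries shows that the real and ideal runs coincide.

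An ideal output $\hat x$ is determined by $e_1,\dots,e_{T/2}$. Given these vectors, $w=\sum_{l>T/2}q^le_l$ has a symmetric law. With probability at least $1/2$, we have $\langle\hat x,w\rangle\le0$, and then
$$\frac{\|\hat x-x_*\|^2}{\|x_*\|^2}\ge\frac{\|w\|^2}{\|x_*\|^2}=\frac{q^T}{1+q^T}\ge\frac\epsilon2>\epsilon^2.$$
Here we used $q^2\ge e^{-3a}$. Averaged over the frame and the algorithm's randomness, the success probability is at most $1/2+1/8<2/3$. Hence the algorithm fails on some fixed frame. ∎

**Remark 2.** The average of these costs also satisfies RSI. So Theorem 2 applies equally to the larger class considered in [3]. It is a worst-case statement, and is compatible with the gains observed in [1] on particular problems.

## V. Acceleration by Langevin Pre-Conditioning

By (3), $x_*$ is the global minimizer of every tilted cost $f_i-\langle y_i^*,\cdot\rangle$. Thus (1) has no duality gap. Evaluating the dual, however, requires global minimization of non-convex functions. We replace this minimization by Langevin dynamics of limited duration.

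**Theorem 3.** Suppose that Assumptions 1–3 hold. Let $192/d\le\gamma\le1$, $\epsilon\le1/4$, and $\Lambda=\log(3+\min\{m,\sqrt{\gamma\kappa}\})$. There is an algorithm that $\epsilon$-solves (1) in
$$O\big(D\sqrt{\kappa/\gamma}\;\Lambda\,\log(\kappa/\epsilon)\big)$$
rounds. Each agent makes $e^{\gamma d}\,\mathrm{poly}(d,\kappa,m,\log(1/\epsilon))$ gradient queries. Each message has $O(d\log(md\kappa))$ bits.

Throughout this section, set
$$\tau=2^{-10},\qquad N=2^9\sqrt{\kappa/\gamma}.$$
We first construct the pre-conditioner $\mathcal K_i$. It returns an empirical mean of Langevin samples for the tilted cost $f_i-\langle y,\cdot\rangle$. For a quadratic cost, the stationary mean is $(\nabla^2f_i)^{-1}(y-\nabla f_i(0))$. So $\mathcal K_i$ is a nonlinear counterpart of the inverse Hessian used in [1].

**Lemma 5.** Suppose $\mu=1$, $L_f=\kappa$ and $\|x_*\|\le1$. Let $\|y-y_i^*\|\le2\kappa$ and $\delta\in(0,1)$. With $e^{\gamma d}\mathrm{poly}(d,\kappa)/\delta$ gradient queries, agent $i$ can compute a random point $x=\mathcal K_i(y)$ such that, with probability at least $1-\delta$, $\|x-x_*\|\le6\kappa$ and
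$$\langle y-y_i^*,x-x_*\rangle\ge\tfrac14\|x-x_*\|^2+\tfrac1N\|y-y_i^*\|-4\tau.\tag{7}$$

The middle term on the right is the source of acceleration. A stationary point of the tilted cost would only give it with $N$ of order $\kappa$.

*Proof.* Write $g=y-y_i^*$, $z=x-x_*$ and $\phi=f_i-\langle y,\cdot\rangle$. Then RSI reads
$$\langle\nabla\phi(x),z\rangle\ge\|z\|^2-\langle g,z\rangle.\tag{8}$$
Set $\lambda=d/\tau$, $r=4/N$ and $b=\lambda\kappa r^2$. Then $b=\gamma d/16\ge12$ and $8\kappa r^2\le\tau$. Let $\pi\propto e^{-\lambda\phi}$, which is integrable by (3).

*Step 1: sampling.* Start Lemma 1 from $\nu_0=\mathcal N(0,(\lambda\kappa)^{-1}I)$, with $U=\lambda\phi$. The two bounds in (3) give
$$\mathrm{KL}(\nu_0\|\pi)\le\lambda\big(\tfrac\kappa2+\|g\|+\tfrac12\|g\|^2\big)+\tfrac d2\log\kappa=O(d\kappa^2).$$
Let $I_0=e^{-8b}/(600\kappa)^2$ and $\eta=I_0/(16\lambda^2\kappa^2d)$. After $\mathrm{poly}(d,\kappa)I_0^{-2}=e^{\gamma d}\mathrm{poly}(d,\kappa)$ steps, the output law $\nu$ satisfies $I(\nu\|\pi)\le I_0$. It has a finite second moment, because $\nabla\phi$ is Lipschitz.

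*Step 2: integration by parts.* Let $\mathcal C$ be either $\mathbb R^d$ or $\{\langle g,z\rangle<0\}$. Both are cones with apex $x_*$, so integration along rays gives $\int_{\mathcal C}\langle\nabla\nu,z\rangle\,dx=-d\,\nu(\mathcal C)$. Using $\lambda\nabla\phi=\nabla\log(\nu/\pi)-\nabla\log\nu$ and Young's inequality,
$$\int_{\mathcal C}\langle\nabla\phi,z\rangle\,d\nu\le\tau+\frac{I_0}{2\lambda^2}+\frac12\int_{\mathcal C}\|z\|^2d\nu.$$
Since $I_0/(2\lambda^2)\le\tau$, inequality (8) gives
$$\mathbb E_\nu\langle g,z\rangle\ge\tfrac12\mathbb E_\nu\|z\|^2-2\tau,\qquad\mathbb E_\nu\min\{\langle g,z\rangle,0\}\ge-2\tau.\tag{9}$$
The first bound implies $\mathbb E_\nu\|z\|^2\le8\tau+4\|g\|^2\le25\kappa^2$. Hence $\nu(\|z\|>50\kappa)\le1/100$.

*Step 3: a transport bound.* Let $\Phi_s$, $s\in[0,1]$, be a piecewise smooth path of invertible affine maps with $\Phi_0$ the identity. Put
$$w_s(x)=\frac{\pi(\Phi_sx)\det\nabla\Phi_s}{\pi(x)}.$$
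Suppose that, on a measurable set $A$ and for all $s$,
$$\|\partial_s\Phi_s\|\le60\kappa,\qquad w_s\ge e^{-8b},\qquad w_1\ge e^{b/2}.\tag{10}$$
We claim that $\nu(A)\le1/100$. Let $u=\sqrt{\nu/\pi}$, and write
$$u=u\circ\Phi_1-\int_0^1\langle\nabla u\circ\Phi_s,\partial_s\Phi_s\rangle\,ds.$$
Take norms in $L^2(A,\pi)$, use Minkowski's inequality, and change variables by $\Phi_s$. Since $\int u^2d\pi=1$ and $\int\|\nabla u\|^2d\pi\le I_0/4$, this gives
$$\sqrt{\nu(A)}\le e^{-b/4}+30\kappa e^{4b}\sqrt{I_0}\le e^{-3}+\tfrac1{20}\le\tfrac1{10}.$$

*Step 4: displacement along $g$.* Suppose $r\|g\|\ge2\tau$, and let $\hat g=g/\|g\|$. We apply Step 3 to two sets.

On $A_1=\{\langle\nabla\phi,\hat g\rangle\le-\kappa r\}$, use $\Phi_s x=x+sr\hat g$. By smoothness, $\phi$ changes by at most $\kappa r^2(s^2/2-s)$. So (10) holds.

Next, let
$$A_2=\{\langle\nabla\phi,\hat g\rangle>-\kappa r,\ \ \langle\hat g,z\rangle\le r,\ \ \|z\|\le50\kappa\}.$$
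During the first half of the path, translate by $-3r\hat g$. This raises $\phi$ by at most $\frac{15}2\kappa r^2$. It ends at $x_*+z'$, where $\langle g,z'\rangle\le-2r\|g\|$.

During the second half, contract along $x_*+(1-t)z'$ for $0\le t\le1/2$. By (8), $\phi$ decreases in $t$ at rate at least $2r\|g\|$. The Jacobian is $(1-t)^d\ge e^{-2t\lambda\tau}$. Since $r\|g\|-\tau\ge8\kappa r^2$,
$$\log w\ge\lambda\big(-\tfrac{15}2\kappa r^2+2t(r\|g\|-\tau)\big)\ge\big(16t-\tfrac{15}2\big)b.$$
The speed is at most $\max\{6r,50\kappa+3r\}\le60\kappa$. So (10) holds for $A_2$ as well.

It follows that $\nu(\langle\hat g,z\rangle\le r)\le3/100$. With the second bound in (9), this gives
$$\mathbb E_\nu\langle g,z\rangle\ge\tfrac r2\|g\|-3\tau.\tag{11}$$
If instead $r\|g\|<2\tau$, then (11) follows directly from (9).

*Step 5: averaging.* Average (11) with the first bound in (9), and apply Jensen's inequality. The mean $\bar z=\mathbb E_\nu z$ satisfies $\|\bar z\|\le5\kappa$ and
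$$\langle g,\bar z\rangle\ge\tfrac14\|\bar z\|^2+\tfrac1N\|g\|-3\tau.$$
Let $\mathcal K_i(y)$ be the mean of $\lceil625\kappa^4/(\tau^2\delta)\rceil$ independent samples from $\nu$. By Chebyshev's inequality, it lies within $\tau/(5\kappa)$ of $x_*+\bar z$ with probability at least $1-\delta$. This error changes $\langle g,\bar z\rangle-\frac14\|\bar z\|^2$ by at most $\tau$, which proves (7). ∎

**The algorithm.** It runs in epochs. An epoch starts from a common point $x^0$, a radius $R$, and local vectors $y_i^0$ such that
$$\|x^0-x_*\|\le R,\qquad\operatorname{avg}_i\|y_i^0-y_i^*\|\le\mu NR.\tag{12}$$
Initially, $x^0=0$, $R=\kappa R_0$ and $y_i^0=\nabla f_i(0)$ satisfy (12).

Within an epoch, replace $f_i(x)$ by $f_i(x^0+Rx)/(\mu R^2)$, and rescale $y_i^0$ accordingly. We may then assume $x^0=0$ and $R=\mu=1$. Let $X$ be the unit ball. Let $Y_i$ be the ball of radius $\kappa$ around $\nabla f_i(0)$, which contains $y_i^*$. Project $y_i^0$ onto $Y_i$, which preserves (12).

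Inequality (7) controls the dual errors only linearly, and they may be very unequal across agents. For this reason we use the regularizer
$$\Omega_i(y)=8\big[(N+s)\log(1+s/N)-s\big],\qquad s=\|y-y_i^0\|.$$
It satisfies
$$0\le\Omega_i(y)\le8s\log(1+s/N),\qquad\nabla^2\Omega_i(y)\succeq\frac8{N+s}I.\tag{13}$$
Put $\rho=4\Lambda N$, $k_0=\lceil\Lambda N/\tau\rceil$, $M=8\kappa(k_0+1)$ and $n=\lceil(2\kappa M/\tau)^2\rceil$. Start from $\xi^0=0$ and $v_i^0=0$, and write $P_i^k(y)=\Omega_i(y)-\langle v_i^k,y\rangle$. For $k=1,\dots,k_0$, perform three steps.

1. *Predict.* Agent $i$ computes $\hat y_i^k=\arg\min_{Y_i}P_i^{k-1}$. All agents set $x^k=\Pi_X(\xi^{k-1}-\rho^{-1}\operatorname{avg}_i\hat y_i^k)$.

2. *Compute locally.* Starting from $y_{i,1}=\hat y_i^k$, agent $i$ runs, for $l=1,\dots,n$,
$$x_{i,l}=\mathcal K_i(y_{i,l}),\qquad y_{i,l+1}=\Pi_{Y_i}\Big(y_{i,l}-\frac{2\kappa}{M\sqrt n}\big(\nabla P_i^{k-1}(y_{i,l})+x_{i,l}-x^k\big)\Big).$$
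Let $(x_i^k,y_i^k)$ be the mean of the $n$ pairs $(x_{i,l},y_{i,l})$.

3. *Integrate.* Set $v_i^k=v_i^{k-1}+x^k-x_i^k$ and $\xi^k=\Pi_X(\xi^{k-1}-\rho^{-1}\operatorname{avg}_iy_i^k)$.

As in (2), $v_i$ integrates the consensus error. The next center is the mean of $x_i^k$ over $i$ and $k$. The next $y_i^0$ is the mean of $y_i^k$ over $k$. The radius is halved.

Network averages are computed along a breadth-first tree, after each agent rounds its vector to a grid of spacing $\tau/(6\sqrt d)$. All agents thus receive the same value, with error at most $\tau/6$.

*Proof of Theorem 3.* Run $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs. The total number of calls to the maps $\mathcal K_i$ is polynomial in $d,\kappa,m,\log(1/\epsilon)$. Every argument lies in $Y_i$, so Lemma 5 applies as long as (12) holds. Choose $\delta$ so that, by a union bound, all calls succeed with probability at least $2/3$. We show that an epoch whose calls succeed restores (12) with radius $R/2$.

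Define the nonnegative quantities
$$\mathcal J_i^k=P_i^k(y_i^*)-\min_{Y_i}P_i^k,\qquad\mathcal D_i^k=P_i^{k-1}(y_i^k)-\min_{Y_i}P_i^{k-1},$$
$$\mathcal G^k=\operatorname{avg}_i\Big(\tfrac14\|x_i^k-x_*\|^2+\tfrac1N\|y_i^k-y_i^*\|\Big),$$
and the Lyapunov function
$$V^k=\operatorname{avg}_i\mathcal J_i^k+\tfrac\rho2\|\xi^k-x_*\|^2.$$
Each $\|y_i^*-y_i^0\|$ is at most $\min\{mN,2\kappa\}$. So (12) and (13) give $V^0\le10\Lambda N$.

*Local step.* The update directions in step 2 have norm at most $M$, and $Y_i$ has diameter $2\kappa$. The regret bound for projected online gradient descent [19] gives, for all $y\in Y_i$,
$$\frac1n\sum_l\langle\nabla P_i^{k-1}(y_{i,l})+x_{i,l}-x^k,\ y_{i,l}-y\rangle\le\frac{2\kappa M}{\sqrt n}\le\tau.$$
Now use the convexity of $P_i^{k-1}$ and the identity $P_i^k(y)=P_i^{k-1}(y)+\langle x_i^k-x^k,y\rangle$. They give
$$P_i^{k-1}(y_i^k)+\frac1n\sum_l\langle x_{i,l}-x^k,y_{i,l}\rangle\le\min_{Y_i}P_i^k+\tau.$$
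Equivalently,
$$\mathcal J_i^k\le\mathcal J_i^{k-1}-\mathcal D_i^k-\frac1n\sum_l\langle x_{i,l}-x^k,\ y_{i,l}-y_i^*\rangle+\tau.$$
Split $x_{i,l}-x^k=(x_{i,l}-x_*)-(x^k-x_*)$. By (7), Jensen's inequality and $\sum_iy_i^*=0$,
$$\operatorname{avg}_i\mathcal J_i^k\le\operatorname{avg}_i(\mathcal J_i^{k-1}-\mathcal D_i^k)-\mathcal G^k+\langle x^k-x_*,\operatorname{avg}_iy_i^k\rangle+5\tau.\tag{14}$$

*Network step.* Let $E_k=\operatorname{avg}_i\|y_i^k-\hat y_i^k\|$. Add the optimality condition for the projection $\xi^k$, tested at $x_*$, to that for $x^k$, tested at $\xi^k$. This yields
$$\begin{aligned}\langle x^k-x_*,\operatorname{avg}_iy_i^k\rangle\le{}&\tfrac\rho2\big(\|\xi^{k-1}-x_*\|^2-\|\xi^k-x_*\|^2\big)\\&+E_k\|x^k-\xi^k\|-\tfrac\rho2\|x^k-\xi^k\|^2+\tau.\end{aligned}$$
The last $\tau$ accounts for rounding, since $X$ has diameter $2$. Combining this with (14),
$$V^k\le V^{k-1}-\mathcal G^k+6\tau+\min\Big\{\frac{E_k^2}{2\rho},2E_k\Big\}-\operatorname{avg}_i\mathcal D_i^k.\tag{15}$$

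*Absorbing the prediction error.* Take any points $y_i\in Y_i$, and let $E=\operatorname{avg}_i\|y_i-\hat y_i^k\|$. Let $S$ be an upper bound on either $N+\operatorname{avg}_i\|y_i-y_i^0\|$ or $N+\operatorname{avg}_i\|\hat y_i^k-y_i^0\|$. Apply the Hessian bound (13) on each segment from $\hat y_i^k$ to $y_i$, and then Cauchy–Schwarz over $i$. This gives
$$\operatorname{avg}_i\Big(P_i^{k-1}(y_i)-\min_{Y_i}P_i^{k-1}\Big)\ge\frac{4E^2}{S+E}\ge2\min\Big\{\frac{E^2}S,E\Big\}.\tag{16}$$

Suppose $V^{k-1}\le20\Lambda N$. Inequality (16) with $y_i=y_i^*$ and $S=2N$ gives $\operatorname{avg}_i\|\hat y_i^k-y_i^*\|\le10\Lambda N$. Therefore
$$N+\operatorname{avg}_i\|\hat y_i^k-y_i^0\|\le12\Lambda N\le4\rho.$$
Now apply (16) with $y_i=y_i^k$ and $S=4\rho$. It shows that the last two terms of (15) have a nonpositive sum. Hence
$$V^k\le V^{k-1}-\mathcal G^k+6\tau.\tag{17}$$
Since $V^0+6\tau k_0\le20\Lambda N$, induction proves (17) for every $k\le k_0$.

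Summing (17),
$$\frac1{k_0}\sum_k\mathcal G^k\le\frac{10\Lambda N}{k_0}+6\tau\le16\tau=\frac1{64}.$$
By Jensen's inequality, the new center is within $1/4+\tau/6\le1/2$ of $x_*$. The new dual vectors have average error at most $N/64$. Thus (12) holds with radius $R/2$. After the last epoch, the center is within $\epsilon R_0$ of $x_*$.

*Cost.* An epoch uses $2k_0+1$ network averages, and hence $O(D\Lambda N)$ rounds. The query bound follows from Lemma 5. Every network average has norm $O(\kappa)$, because $\sum_iy_i^*=0$ and $\|x_i^k-x_*\|\le6\kappa$. The integer partial sums can therefore be sent modulo a number of size $\mathrm{poly}(m,d,\kappa)$, which gives the stated message length. ∎

**Remark 3.** Fix a graph with $\Delta$ of order $D$, a large $\kappa$, and $\epsilon\le1/\kappa$. Allow $e^{\gamma d+o(d)}$ queries, with $\gamma$ fixed and $d\to\infty$. Theorems 1–3 give the following round complexities.

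| Exponent of local work | Rounds, divided by $D\log(1/\epsilon)$ |
|---|---|
| $0\le\gamma\le c/(\kappa^2\log(1/\epsilon))$ | $\Theta(\kappa)$ |
| $1/\kappa\le\gamma\le1$ | $O(\Lambda\sqrt{\kappa/\gamma})$ |

For constant $\gamma$, the second row is the strongly convex rate of [4], [5] up to the factor $\Lambda$. This factor is bounded on any fixed network.

## VI. Conclusion

We determined the round complexity of smooth distributed optimization under RSI for all algorithms with subexponentially many local queries, on networks such as rings, paths and grids. The PI consensus algorithm attains it without pre-conditioning. We also showed that a Langevin pre-conditioner reduces the dependence on the condition number from $\kappa$ to about $\sqrt\kappa$, at an exponential local cost that no algorithm can avoid.

Two questions remain open. Our bounds place the exponent $\gamma$ at which acceleration begins between the orders $\kappa^{-2}/\log(1/\epsilon)$ and $\kappa^{-1}$, but do not identify it. Also, Theorem 3 uses RSI for every local cost, and does not cover the case in which only the aggregate cost satisfies it.
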